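# A SHORT PROOF OF BAYES RISK CONVERGENCE IN KERNEL DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosh and Chaudhuri (2004) proposed choosing the bandwidths of a kernel classifier through a normal approximation $\psi$ to its average misclassification probability $\Delta$. The main theorem behind their proposal states that $\Delta$ and $\psi$ both converge to the Bayes risk. We obtain the two limits from one elementary inequality, by treating $\psi$ as the exact error rate of a second classifier. The proof uses no central limit theorem and no Taylor expansion. It holds for arbitrary population densities and any square integrable kernel, puts no condition on the ratios of bandwidths or sample sizes, and covers ties, which the original argument leaves open. Brief proofs of the companion results on fixed and large bandwidths are included.

**Key words and phrases:** Bandwidth, Bayes risk, kernel classifier, normal approximation, plug-in rule, size bias, ties.

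## 1. Introduction

Suppose that an observation $x\in R^d$ comes from one of $J\ge 2$ populations, with densities $f_1,\ldots,f_J$ and prior probabilities $\pi_1,\ldots,\pi_J$, and put $a_j=\pi_jf_j$. A rule that assigns $x$ to class $j$ with probability $\rho_j(x)$ has average misclassification probability

$$1-\int\sum_{j=1}^J a_j(x)\rho_j(x)\,dx. \tag{1.1}$$

The smallest possible value is the Bayes risk $\Delta_B=1-\int\max_ja_j(x)\,dx$.

Let $X_{j1},\ldots,X_{jn_j}$ be a random sample from $f_j$, the $J$ samples being independent. Given a density $K$ and bandwidths $h_1,\ldots,h_J>0$, write $K_h(u)=h^{-d}K(u/h)$ and

$$\hat f_j(x)=\frac1{n_j}\sum_{k=1}^{n_j}K_{h_j}(X_{jk}-x).$$

The kernel classifier selects the class with the largest score $T_j(x)=\pi_j\hat f_j(x)$. Its error rate $\Delta$ is hard to compute, and Ghosh and Chaudhuri (2004) base their choice of bandwidths on a normal approximation $\psi$ to it. Their Theorem 3.1, which is our main concern, says that $\Delta$ and $\psi$ both tend to $\Delta_B$, so that $|\Delta-\psi|\to0$.

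Their proof has four stages. It expands the mean and variance of $\hat f_j$ in powers of the bandwidth. It then uses another expansion to replace the integral in $\psi$ by a product of normal distribution functions. Next it applies the multivariate Lindeberg theorem, and finally it invokes uniform convergence over convex sets (Bhattacharya and Ranga Rao (1976)). How much of this does the conclusion require?

A simple example suggests looking for a different route. Take three identical normal populations with equal priors, sample sizes and bandwidths. By symmetry, each of the three approximating normal scores is the largest with probability $1/3$. The product that replaces this probability in Lemma 3.2 of Ghosh and Chaudhuri (2004) is $\Phi(0)^2=1/4$. Thus their argument breaks down when the largest of the $a_j$ is tied on a set of positive probability, a case that their hypotheses allow. Yet the choice among tied classes has no effect on (1.1). We therefore bound the loss caused by the choice, and never evaluate the probability that a given class is chosen. The bound applies to the normal scores and to the kernel scores alike, so their distributions need not be compared.

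Bounding the excess error of a plug-in rule by the errors of its scores is a classical idea (see e.g., Van Ryzin (1966), Glick (1972), Hjort (1986, Chapter 5) and Devroye, Györfi and Lugosi (1996, Chapter 2)). So is the use of $L_1$ convergence to dispense with smoothness (Devroye and Wagner (1979, 1980)). These methods already give $\Delta\to\Delta_B$ for a classifier that breaks its ties, and we claim nothing new for that fact. Hall and Kang (2005) give much finer expansions under conditions on smoothness and on the crossings of the densities. For $\psi$, the only earlier proof we know is the one described above.

What we add is the observation that the plug-in bound also settles $\psi$, together with a short lemma for tied scores, which the formula of Ghosh and Chaudhuri counts as errors. The lemma takes the place of a general concentration inequality such as that of Rogozin (1961). It rests on the known device of size biasing a sum through one summand (see e.g., Arratia, Goldstein and Kochman (2019, Section 2.4)), and is in the spirit of the concentration bounds used in Stein's method (see e.g., Chen, Goldstein and Shao (2011)).

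Section 2 treats fixed and large bandwidths. Section 3, which does not depend on it, contains the main theorem. The proofs are in the Appendix, and they assume none of the results just cited.

## 2. Limits of $\Delta$ for Fixed and Large Bandwidths

In this section all classes have the same sample size $n$ and bandwidth $h$, and the classifier breaks ties in any manner. The first result is Theorem 2.1 of Ghosh and Chaudhuri (2004).

**Theorem 2.1.** *Let the priors be equal and let $f_j(x)=g(x-\mu_j)$, where the densities $g$ and $K$ are strictly decreasing functions of the Euclidean norm. Then $\Delta\to\Delta_B$ as $n\to\infty$, for each fixed $h>0$.*

The idea of proving this by reflection is theirs. We only shorten the argument, by reflecting in the hyperplane that bisects two population centers.

For large bandwidths, let $S$ be the set of classes with the largest prior, and put

$$H=\nabla^2K(0),\qquad \ell_j(x)=x'HE(X_{j1})-\tfrac12E(X_{j1}'HX_{j1}).$$

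Let $d_L$ be the linear rule that minimizes $\ell_j(x)$ over $j\in S$. Its error rate is well defined precisely when, for almost every $x$, all the minimizers have the same value of $f_j(x)$. This is so, for example, if the affine functions $\ell_j$, $j\in S$, are distinct.

**Theorem 2.2.** *Let each $f_j$ have a finite third absolute moment, and let $K$ have a mode at $0$ and bounded third derivatives. For every $x$, the kernel classifier selects a minimizer of $\ell_j(x)$ over $S$ with probability tending to one as $n,h\to\infty$. Hence $\Delta$ tends to the error rate of $d_L$ whenever that rate is well defined. If $S$ has one element, $h\to\infty$ alone suffices.*

With equal priors this gives Theorem 2.2 of Ghosh and Chaudhuri (2004), with third moments in place of sixth. In a location-shift model with means $\mu_j$, the difference $E(X_{j1}'HX_{j1})-\mu_j'H\mu_j$ does not depend on $j$, so the three parts of their Theorem 2.3 follow as well.

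## 3. Convergence of the Criterion for Bandwidth Choice

We now allow different sample sizes and bandwidths, and usually suppress the argument $x$. Let $m_j$ and $s_j$ be the mean and standard deviation of the score $T_j$, so that both include the factor $\pi_j$. The two quantities compared by Ghosh and Chaudhuri (2004, Section 3) are

$$\Delta=1-\int\sum_j a_j\,P(T_j>T_i\text{ for all }i\ne j)\,dx \tag{3.1}$$

and

$$\psi=1-\int\sum_j a_j\left[\int\prod_{i\ne j}\Phi\Big(\frac{u-m_i}{s_i}\Big)\,\phi(u,m_j,s_j)\,du\right]dx.$$

Here $\Phi$ is the standard normal distribution function and $\phi(\cdot,m,s)$ is the $N(m,s^2)$ density.

For each $x$, let $Z_1,\ldots,Z_J$ be independent with $Z_j\sim N(m_j,s_j^2)$. Conditioning on $Z_j=u$ shows that

$$\psi=1-\int\sum_j a_j\,P(Z_j>Z_i\text{ for all }i\ne j)\,dx. \tag{3.2}$$

Thus $\psi$ is the error rate of the classifier with scores $Z_j$. Formula (3.2) also gives $\psi$ a meaning where some $s_j$ vanishes, $Z_j$ then being the constant $m_j$.

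**Theorem 3.1.** *Let $f_1,\ldots,f_J$ be any densities on $R^d$, and let $K$ be a density with $\int K^2<\infty$. Suppose that $h_j\to0$ and $n_jh_j^d\to\infty$ for every $j$ as $N=\sum_jn_j\to\infty$. Then*

$$\Delta\to\Delta_B,\qquad \psi\to\Delta_B,\qquad |\Delta-\psi|\to0.$$

A bounded density is square integrable, so this contains Theorem 3.1 of Ghosh and Chaudhuri (2004). Their assumptions on the derivatives of $f_j$, on the symmetry and moments of $K$, and on the limits of $h_j/h_i$ and $n_j/N$ are not needed. As in their theorem, the bandwidths are nonrandom.

Since (3.1) counts a tie for the largest score as an error, any rule that breaks such ties has an error rate between $\Delta_B$ and $\Delta$, and hence the same limit.

Normality enters the proof only through the absence of atoms in a nondegenerate normal law. Any other continuous law with mean $m_j$ and variance $s_j^2$ would serve equally well. This explains why the theorem requires no central limit theorem.

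## Appendix: Proofs

**Proof of Theorem 2.1.** Each $E\hat f_j$ integrates to one, so all these means are finite for almost every $x$. Fix such an $x$ and suppose that $f_i(x)>f_j(x)$. Then $x$ lies in the open half-space $A$ of points nearer to $\mu_i$ than to $\mu_j$. Reflection $y\mapsto y^*$ in the boundary of $A$ interchanges $f_i$ and $f_j$, so

$$E\hat f_i(x)-E\hat f_j(x)=\int_A\{f_i(y)-f_j(y)\}\{K_h(y-x)-K_h(y^*-x)\}\,dy.$$

Both factors are positive, the second because $\|y-x\|<\|y^*-x\|$ for $x,y\in A$. By the law of large numbers, class $j$ is selected with probability tending to zero. This holds for every $j$ that fails to maximize $f_j(x)$, and dominated convergence in (1.1) gives the result. $\square$

**Proof of Theorem 2.2.** At the mode, $K(0)>0$ and $\nabla K(0)=0$. Hence $|K(u)-K(0)-u'Hu/2|\le C\|u\|^3$ for some constant $C$, and

$$h^2\{h^d\hat f_j(x)-K(0)\}=\frac1{2n}\sum_{k=1}^n(X_{jk}-x)'H(X_{jk}-x)+R_j,$$

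where $E|R_j|\le Ch^{-1}E\|X_{j1}-x\|^3$. The right side is bounded in $L_1$, uniformly in $n$ and $h\ge1$. So $h^dT_j\to\pi_jK(0)$ in probability as $h\to\infty$, uniformly in $n$, and the selected class lies in $S$ with probability tending to one.

Within $S$ the classifier maximizes the left side. If also $n\to\infty$, the law of large numbers shows that this converges in probability to $x'Hx/2-\ell_j(x)$. That proves the assertion about the selected class, and dominated convergence in (1.1) gives the limit of $\Delta$. $\square$

**Lemma 3.1.** *Let $Y_0,Y_1,\ldots,Y_n$ be i.i.d. nonnegative variables with finite variance, and let $T=(Y_1+\cdots+Y_n)/n$ have mean $m$ and standard deviation $s$. Then, for every real $t$,*

$$m\,P(T=t)\le s+E\min(Y_0,Y_1).$$

**Proof of Lemma 3.1.** Let $T'$ be $T$ with $Y_1$ replaced by $Y_0$. Either $Y_0\le Y_1$ or $T'>T$, so

$$Y_0\,1\{T\ge t\}\le Y_0\,1\{T'>t\}+\min(Y_0,Y_1).$$

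By independence, the left side has expectation $mP(T\ge t)$. By symmetry,

$$E[Y_0\,1\{T'>t\}]=E[Y_1\,1\{T>t\}]=E[T\,1\{T>t\}]\le mP(T>t)+E|T-m|.$$

Subtract $mP(T>t)$ and use $E|T-m|\le s$. $\square$

**Proof of Theorem 3.1.** Let $X_{j0}$ be a further independent observation from $f_j$, and put

$$Y_{jk}=\pi_jK_{h_j}(X_{jk}-x),\qquad b_j=|m_j-a_j|,\qquad c_j=E\min(Y_{j0},Y_{j1}).$$

Since $\int EY_{j1}^2\,dx\le h_j^{-d}\int K^2$, all second moments are finite for almost every $x$. Fix such an $x$.

Let $(V_1,\ldots,V_J)$ be either $(T_1,\ldots,T_J)$ or $(Z_1,\ldots,Z_J)$, and write

$$M_j=\max_{i\ne j}V_i,\qquad G=\sum_ja_jP(V_j>M_j),\qquad a=\max_ja_j.$$

The events $\{V_j>M_j\}$ are disjoint, so $0\le G\le a$. By (3.1) and (3.2), $\int(a-G)\,dx$ equals $\Delta-\Delta_B$ in the first case and $\psi-\Delta_B$ in the second. We show that it tends to zero.

If $r$ maximizes $a_j$ and $w$ maximizes $V_j$, then

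$$a-a_w\le(a_r-V_r)+(V_w-a_w)\le\sum_j|V_j-a_j|.$$

Also $a_w\le\sum_ja_j1\{V_j\ge M_j\}$ and $E|V_j-a_j|\le b_j+s_j$. Taking expectations gives

$$a-G\le\sum_j\{b_j+s_j+a_jP(V_j=M_j)\}.$$

Lemma 3.1 gives $m_jP(T_j=t)\le s_j+c_j$ for all $t$. The same bound holds for $Z_j$, which has no atoms if $s_j>0$ and has the law of $T_j$ if $s_j=0$. Since $M_j$ is independent of $V_j$ and $a_j\le m_j+b_j$, we obtain

$$a-G\le\sum_j(2b_j+2s_j+c_j). \tag{A.1}$$

It remains to integrate the three terms. With $D_j=\|X_{j0}-X_{j1}\|$, Fubini's theorem gives

$$
\begin{aligned}
\int b_j\,dx&\le\int K(u)\,\|f_j(\cdot+h_ju)-f_j\|_{1}\,du\to0,\\
\int s_j^2\,dx&\le\frac1{n_jh_j^d}\int K^2\to0,\\
\int c_j\,dx&\le 2E\int_{\|u\|\ge D_j/(2h_j)}K(u)\,du\to0.
\end{aligned}
$$

The first limit follows from continuity of translation in $L_1$ and dominated convergence. The third bound holds because every $x$ is at distance at least $D_j/2$ from $X_{j0}$ or from $X_{j1}$. It tends to zero by dominated convergence, as $D_j>0$ almost surely.

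By (A.1), and the Cauchy–Schwarz inequality for $s_j$, we have $\int_B(a-G)\,dx\to0$ for every ball $B$. Therefore

$$\limsup_{N\to\infty}\int(a-G)\,dx\le\int_{R^d\setminus B}a\,dx.$$

Since $a$ is integrable, letting $B$ increase to $R^d$ completes the proof. $\square$
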